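\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{How Much Can a Supplemental Value Accelerate Policy Iteration? Sharp Limits for Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible policy iteration (FPI) adds a nonnegative supplemental value to the stage cost in order to shorten learning. We ask how few iterations any such supplement can achieve, for linear quadratic problems with $m$ inputs and exact policy evaluation. The supplement may be any nonnegative quadratic function of a finite history, may change at every iteration, and may be designed with full knowledge of the plant. Let $D$ be an explicit gain and phase mismatch, computed from the poles of the initial and optimal closed loops. With one input, the least number of iterations that reaches the optimal policy is exactly $\lfloor D\rfloor+1$. With $m\ge3$ inputs it is at least $\lfloor D/m\rfloor+1$, with equality whenever this bound is at least seven. Two inputs are exceptional. A winding angle gives a second obstruction, and the two obstructions determine the count to within four. We construct a two-input plant of order $2d$ on which all supplements need at least $d$ iterations, while seven suffice once a third, disconnected input is added. We also bound the cost after a given number of iterations from below. These cost bounds extend to the original FPI on nonlinear plants with quadratic stage cost, given smoothness at the origin and a stable linearized initial loop.
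\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earning} a controller for a powered prosthesis is expensive, because a person has to walk while policies are evaluated. To shorten this process, Gao, Si, Wen, Li and Huang \cite{Gao} proposed flexible policy iteration (FPI). At iteration $i$ it adds $\alpha_i\cV(x)$ to the stage cost, where $\cV\ge0$ is a value function from an earlier experiment and $\alpha_i$ decreases to zero. In their simulations this supplemental value lowers the tuning time from about 128 to about 103 gait cycles. Their analysis covers stability, convergence and approximation error, but its rate of convergence does not involve $\cV$. It leaves open how much a better supplement could gain.

\medskip
\noindent\emph{Related Approaches.} For linear quadratic (LQ) problems, policy iteration is the method of Kleinman and Hewer \cite{Kleinman,Hewer}, which converges quadratically near the optimum. Later work gives finite-time guarantees \cite{Krauth} and explicit error floors under inexact evaluation \cite{Inexact}. For finite Markov decision processes there are exponential lower bounds \cite{Fearnley}, recently also with deterministic transitions \cite{ZhongYe}. In all of these results the stage cost is fixed. Potential-based shaping \cite{Ng} changes the cost, but it adds only a function of the state to each Q-function, so it leaves exact policy iteration unchanged. We know of no earlier iteration lower bound that holds for all supplemental values.

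\medskip
\noindent\emph{Problem Challenges.} A designer who knows the plant could try to encode the optimal policy in the supplement. A lower bound therefore cannot rest on missing information. It must come from a quantity that no iteration can change quickly, however large the supplement is. To show that the bound is sharp, one must also rule out any further obstruction.

\medskip
\noindent\emph{Frequency Domain and Factorization Tools.} Our starting point is a positive real property of consecutive iterates. Without a supplement, this property is known from Wilson's method for spectral factorization \cite{Wilson69,Wilson72}, which is related to Newton's method for the Riccati equation \cite{Anderson}. We prove a converse in the spirit of Kalman's inverse optimality \cite{Kalman}. The iteration count then becomes a matrix factorization problem.

Factorization into boundedly many triangular matrices is known for continuous functions \cite{Vaserstein}, where real $2\times2$ matrices are already exceptional, and for complex holomorphic functions \cite{IK}. We need real holomorphic functions and explicit counts, so we give proofs. They use the parity interlacing idea of strong stabilization \cite{Youla}, a rank reduction from \cite{DV}, and the classical belt trick for rotations in three dimensions.

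\medskip
\noindent\emph{Contributions and Significance.} We work with exact policy evaluation on LQ problems. We allow nonnegative quadratic supplements that have finite memory and vary freely between iterations.
\begin{itemize}
\item First, we characterize in the frequency domain the policy changes that one iteration can produce.
\item Second, we determine the least number of iterations to the optimal policy. The answer is exact for one input. For three or more inputs it is exact whenever the lower bound is at least seven, and is at most seven otherwise. These formulas involve only closed-loop poles. For two inputs the poles do not suffice, and we determine the count to within four by adding a winding angle.
\item Third, we bound from below the cost of the policy obtained after a given number of iterations. These bounds also apply to the algorithm of \cite{Gao} on nonlinear plants, under the local conditions of Theorem~\ref{thm:nonlinear}.
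\end{itemize}
The supplements that attain our upper bounds are built from the solution. They show that the lower bounds are sharp for this class of supplements, and are not a learning algorithm. We do not claim that a single memoryless $\cV$ attains them.

Section II sets up the problem, and Section III describes one iteration. Section IV proves the iteration counts and the cost bounds. Section V gives examples, and Section VI concludes.

\section{The Controlled System and Its Supplements}

\subsection{The Linear Quadratic Problem}

Consider the plant and stage cost
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\quad \check U(x,u)=x^TR_xx+u^TR_uu,
\label{eq:plant}
\end{equation}
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The total cost is undiscounted. The following assumption holds throughout.

\begin{assumption}
$R_x\succ0$ and $R_u\succ0$. The initial policy $u=K_0x$ is stabilizing and differs from the optimal policy $u=K^*x$.
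\end{assumption}

For a memory length $M\ge0$, define the history
\[
\xi_k=(x_{k-M},u_{k-M},\dots,u_{k-1})\in\mathbb R^{n+mM}.
\]
It determines $x_{k-M},\dots,x_k$ linearly and obeys a linear recursion $\xi_{k+1}=\cA\xi_k+\cB u_k$. For $M=0$ it is the state. We write $\xi^+=\cA\xi+\cB u$.

A gain of memory $M$ is a policy $u=K\xi$. Put
\[
\cA_K=\cA+\cB K,\qquad p_K(z)=\det(I-z\cA_K).
\]
The gain is stabilizing if $p_K$ has no zero in $|z|\le1$.

The history of memory $M+1$ is the pair $(\xi_{k-1},u_{k-1})$, so every gain of memory $M$ also has memory $M+1$. The two closed-loop matrices are the products of $[\cA\ \ \cB]$ and $[I\ \ K^T]^T$ in the two orders. Hence $p_K$ is the same for both.

\subsection{Policy Iteration with Arbitrary Supplements}

Let $\cV_i(\xi)=\xi^TS_i\xi$ with $S_i\succeq0$. Iteration $i=0,1,\dots$ has two parts.

\subsubsection*{Policy Evaluation}
Let $V^{(i)}(\xi)$ be the sum of $\check U+\cV_i$ along the trajectory of $K_i$ from $\xi$, and let
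\begin{equation}
Q^{(i)}(\xi,u)=\check U(x,u)+\cV_i(\xi)+V^{(i)}(\xi^+).
\label{eq:eval}
\end{equation}

\subsubsection*{Policy Improvement}
\begin{equation}
K_{i+1}\xi=\arg\min_u Q^{(i)}(\xi,u).
\label{eq:improve}
\end{equation}

The FPI of \cite{Gao} is the case $M=0$, $\cV_i=\alpha_i\cV$. Every $K_i$ is stabilizing, by the usual induction. Indeed, $V^{(i)}(\xi)\ge\check U+V^{(i)}(\xi^+)$ under $K_{i+1}$. So the stage costs are summable, and $x_k$, $u_k$ and $\xi_k$ tend to zero.

\begin{defn}
$T^*$ is the least $T$ such that $K_T=K^*$ for some memory $M$ and some $S_0,\dots,S_{T-1}\succeq0$.
\end{defn}

\subsection{Two Measures of Mismatch}

For a stabilizing gain $K$ and any gain $K'$, let
\[
G_{K',K}(z)=I+z(K-K')(I-z\cA_K)^{-1}\cB.
\]
With $z$ as the unit delay, this is the transfer matrix from $e=u-K\xi$ to $e'=u-K'\xi$ along trajectories that start at rest. It is therefore unchanged when the memory is lengthened. For stabilizing $K$ and $K'$, composition of transfer matrices gives
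\begin{equation}
G_{K'',K}=G_{K'',K'}\,G_{K',K}.
\label{eq:chain}
\end{equation}
For any $K'$, the identity $\det(I+XY)=\det(I+YX)$ gives
\begin{equation}
\det G_{K',K}=p_{K'}/p_K.
\label{eq:det}
\end{equation}

Write $G=G_{K^*,K_0}$ and $g=\det G=p_{K^*}/p_{K_0}$. Logarithms of such functions are taken on $|z|\le1$, with value $0$ at $z=0$. Let
\[
\Omega=\{s+\mathrm j\theta:\ |\theta|<\pi/2,\ s>-\ln(2\cos\theta)\}.
\]
This is the principal logarithm of the half-plane $\re w>1/2$. It is open and convex, and it contains $0$.

\begin{defn}
The \emph{pole mismatch} is
\[
D=\inf\{t>0:\ \log g(z)\in t\Omega\text{ for all }|z|\le1\}.
\]
For $m=2$, the \emph{winding} $\Theta$ is the oscillation (maximum minus minimum) over $z\in[-1,1]$ of a continuous polar angle of the first column of $G(z)$.
\end{defn}

By compactness, the inclusion in the definition of $D$ holds exactly when $t>D$.

\begin{rem}
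The size of $D$ can be read from a Bode plot of $g$. Let
\[
\mu=\max_{|z|=1}\max\Big\{\log_2\frac1{|g(z)|},\ \frac2\pi|\im\log g(z)|\Big\}.
\]
This counts attenuation in units of about 6 dB and phase in units of $90^\circ$. Then $\mu\le D\le\frac52\mu$. The first inequality holds because $s>-\ln2$ and $|\theta|<\pi/2$ on $\Omega$. The second follows from the maximum principle and convexity, since $\overline\Omega$ contains $[-\ln2,\infty)$ and $\mathrm j[-\pi/3,\pi/3]$.
\end{rem}

\section{One Iteration in the Frequency Domain}

Let $\cR$ be the ring of functions that are holomorphic near the closed unit disc and real on $[-1,1]$. We write $\dagger$ for the conjugate transpose, and $|y|_H^2=y^\dagger Hy$. Real quadratic forms are extended to complex vectors as Hermitian forms.

\begin{defn}
A \emph{step matrix} is a $W\in\cR^{m\times m}$ with $W(0)=I$ such that, for some constant real $H\succ0$,
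\begin{equation}
HW(z)+W(z)^\dagger H\succ H\quad\text{for all }|z|\le1.
\label{eq:step}
\end{equation}
\end{defn}

Applying \eqref{eq:step} to an eigenvector shows that every eigenvalue of $W(z)$ has real part above $1/2$. If $C$ is a constant invertible real matrix, then $CWC^{-1}$ is also a step matrix, with $C^{-T}HC^{-1}$ in place of $H$.

\subsection{What a Supplement Cannot Do}

\begin{lem}\label{lem:nec}
For any supplements, $W=G_{K_{i+1},K_i}$ is a step matrix.
\end{lem}
\begin{IEEEproof}
Let $H\succeq R_u$ be the matrix of the form $u\mapsto Q^{(i)}(0,u)$. Put $e=u-K_i\xi$ and $e'=u-K_{i+1}\xi$. By \eqref{eq:improve}, $Q^{(i)}(\xi,u)$ exceeds its minimum over $u$ by $|e'|_H^2$. The value $V^{(i)}(\xi)=Q^{(i)}(\xi,K_i\xi)$ exceeds the same minimum by $|e'-e|_H^2$. Subtracting gives
\begin{multline}
\check U(x,u)+\cV_i(\xi)+V^{(i)}(\xi^+)-V^{(i)}(\xi)\\
=|e'|_H^2-|e'-e|_H^2.
\label{eq:identity}
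\end{multline}
Fix $|z|=1$ and $0\ne e\in\mathbb C^m$, and take
\begin{equation}
\xi=z(I-z\cA_{K_i})^{-1}\cB e,\qquad u=K_i\xi+e.
\label{eq:sinusoid}
\end{equation}
Then $\xi^+=\xi/z$, so the two terms in $V^{(i)}$ cancel. Also $e'=W(z)e$. Thus \eqref{eq:identity} gives
\[
e^\dagger\big(HW(z)+W(z)^\dagger H-H\big)e\ge\check U(x,u).
\]
The right side is positive. Otherwise the trajectory $\xi_k=z^{-k}\xi$, $u_k=z^{-k}u$ would have $x_k=0$ and $u_k=0$ for all $k\ge0$. Then $\xi_M=0$, so $\xi=0$ and $e=0$.

This proves \eqref{eq:step} on the circle. It holds inside because $\re e^\dagger HW(z)e$ is harmonic.
\end{IEEEproof}

\subsection{What a Supplement Can Do}

We use the strict Kalman--Yakubovich--Popov (KYP) lemma \cite{Rantzer}, which needs no controllability. Suppose that $\cA_K$ has no eigenvalue on the unit circle. Let $q(\xi,e)$ be a real quadratic form that is positive whenever $e\ne0$, $|z|=1$ and $\xi=z(I-z\cA_K)^{-1}\cB e$. The lemma states that there is a real quadratic form $X$ for which
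\[
q(\xi,e)-X(\cA_K\xi+\cB e)+X(\xi)
\]
is positive definite in $(\xi,e)$.

\begin{lem}\label{lem:suf}
Let $K$ and $K'$ be stabilizing gains of memory $M$ such that $G_{K',K}$ is a step matrix. Then one iteration with a suitable positive definite supplement of memory $M+1$ takes $K$ to $K'$. The supplement can be chosen to exceed any given quadratic form.
\end{lem}
\begin{IEEEproof}
Take $H$ from \eqref{eq:step}. With $e=u-K\xi$ and $e'=u-K'\xi$, let $q=|e'|_H^2-|e'-e|_H^2$. Condition \eqref{eq:step} is the hypothesis of the KYP lemma. So for some $X$, the form
\[
\Delta(\xi,u)=q-X(\xi^+)+X(\xi)
\]
is positive definite. On the longer history $\eta_k=(\xi_{k-1},u_{k-1})$, define
\begin{align*}
\cV(\eta_k)&=c\Delta(\xi_{k-1},u_{k-1})-\check U(x_{k-1},u_{k-1}),\\
V(\eta_k)&=cX(\xi_k)+\cV(\eta_k).
\end{align*}
For large $c$, $\cV$ is positive definite and exceeds the given form. For every $\eta_k$ and $u_k$,
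\[
\check U(x_k,u_k)+\cV(\eta_k)+V(\eta_{k+1})-V(\eta_k)=cq(\xi_k,e_k).
\]
The right side vanishes under $K$. Summing along a trajectory shows that $V$ is the supplemented value of $K$. The Q-function \eqref{eq:eval} is therefore $V+cq$. Since $e'-e$ does not depend on $u$, it is minimized at $e'=0$.
\end{IEEEproof}

\begin{thm}\label{thm:factor}
$T^*$ is the least $T\ge1$ for which $G$ is a product of $T$ step matrices. It is attained with $S_0\succ S_1\succ\dots\succ S_{T^*-1}\succ0$.
\end{thm}
\begin{IEEEproof}
If $K_T=K^*$, then Lemma~\ref{lem:nec} and \eqref{eq:chain} give a factorization.

Conversely, let $G=W_T\cdots W_1$. Put $G_0=I$ and $G_T=G$. For $0<i<T$, let $G_i=I+\sum_{l=1}^MN_{i,l}z^l$ be the Taylor polynomial of $W_i\cdots W_1$ of degree $M$. These polynomials converge uniformly on the closed disc as $M$ grows, and \eqref{eq:step} is strict. Hence for large $M$ each $G_i$ is invertible on the disc, and each $G_{i+1}G_i^{-1}$ is a step matrix.

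Set $K_T=K^*$ and, for $0<i<T$,
\[
K_i\xi_k=K_0x_k-\sum_{l=1}^MN_{i,l}(u_{k-l}-K_0x_{k-l}).
\]
Then $G_{K_i,K_0}=G_i$, and $K_i$ is stabilizing by \eqref{eq:det}. By \eqref{eq:chain}, Lemma~\ref{lem:suf} applies to each pair $K_i,K_{i+1}$. Choosing the supplements from last to first makes them decreasing.
\end{IEEEproof}

\section{Sharp Limits of FPI}

\subsection{Two Obstructions}

We use one fact about plane angles. A real $2\times2$ matrix with positive determinant acts on polar angles, lifted to $\mathbb R$, by an increasing bijection that commutes with adding $\pi$. For an integer $l$, a constant matrix of this kind therefore preserves the properties ``oscillation at most $l\pi$'' and ``oscillation less than $l\pi$'' of a curve of nonzero vectors over a compact interval.

\begin{lem}\label{lem:lower}
Let $Y$ be a product of $T\ge1$ step matrices. Then $\log\det Y(z)\in mT\Omega$ for $|z|\le1$. If $m=2$, the angle of the first column of $Y$ has oscillation less than $T\pi$ on $[-1,1]$.
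\end{lem}
\begin{IEEEproof}
The principal logarithms of the eigenvalues of a step matrix $W(z)$ lie in $\Omega$. Their sum is continuous in $z$ and vanishes at $0$, so it equals $\log\det W(z)$. Thus $\log\det Y(z)$ is a sum of $mT$ points of the convex set $\Omega$.

Now let $m=2$. Suppose that the angle of a real curve $y(z)\ne0$ has oscillation at most $l\pi$ on $[-1,1]$. The same then holds for $H^{1/2}y(z)$. By \eqref{eq:step}, the vectors $H^{1/2}y(z)$ and $H^{1/2}W(z)y(z)$ have positive inner product. Their continuous angles can therefore be chosen to differ by less than $\pi/2$ throughout. So $H^{1/2}Wy$, and hence $Wy$, has oscillation less than $(l+1)\pi$. Induction from the constant curve $(1,0)^T$ completes the proof.
\end{IEEEproof}

\subsection{There Is No Third Obstruction}

A \emph{shear} is an upper or lower triangular matrix over $\cR$ with unit diagonal. The next lemma shows that a shear of any size can be combined with a scalar step in a single iteration.

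\begin{lem}\label{lem:shear}
Suppose that $Y=g^{-1/m}G$ is a product of $r$ shears and any number of constant invertible real matrices, in any order. Then $T^*\le\max\{\lfloor D/m\rfloor+1,\,r\}$.
\end{lem}
\begin{IEEEproof}
Let $T$ be this maximum. Write each shear $Z$ as $(ZZ(0)^{-1})Z(0)$, move all constants to the right, and pad with identity matrices. This gives
\[
Y=\Big(\prod_{l=1}^TC_lZ_lC_l^{-1}\Big)C,
\]
with constant $C_l$ and $C$, and with shears $Z_l$ satisfying $Z_l(0)=I$. Setting $z=0$ shows that $C=I$.

Since $mT>D$, the function $w=g^{1/(mT)}\in\cR$ has real part above $1/2$ on the closed disc. Conjugation by $\diag(1,\varepsilon,\dots,\varepsilon^{m-1})$, or by its inverse, brings $wZ_l$ uniformly as close to $wI$ as we wish. For small $\varepsilon$ the conjugate satisfies \eqref{eq:step} with $H=I$. Hence each $C_l(wZ_l)C_l^{-1}$ is a step matrix. Their product is $G$, so Theorem~\ref{thm:factor} applies.
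\end{IEEEproof}

It remains to factor elements of $SL_m(\cR)$, the matrices over $\cR$ with determinant one. Each nonzero element of $\cR$ is a unit times a real polynomial whose zeros lie in the closed disc. By B\'ezout's identity for polynomials, elements with no common zero in the disc therefore have an $\cR$-linear combination equal to $1$.

\begin{lem}\label{lem:five}
Let $Y\in SL_2(\cR)$ satisfy $Y_{11}>0$ on $[-1,1]$. Then $Y$ is a product of five shears, alternately upper and lower, beginning with an upper one.
\end{lem}
\begin{IEEEproof}
Let $(a,b)^T$ be the first column. We first find $c\in\cR$ such that $a+cb$ is a unit. If $b\equiv0$, take $c=0$.

Otherwise $b$ has finitely many zeros in the disc, and $a$ is nonzero at each. Choose local logarithms of $a$ there that are real at real zeros and conjugate at conjugate zeros. This is possible because $a>0$ on $[-1,1]$. Hermite interpolation gives a real polynomial $f$ that matches these logarithms to the multiplicity of each zero. Then $c=(\exp f-a)/b$ lies in $\cR$, and $a+cb=\exp f$.

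Four row operations, alternately upper and lower, now change the first column as follows:
\[
(a,b)\to(a+cb,b)\to(a+cb,1)\to(1,1)\to(1,0).
\]
The resulting matrix has determinant one, so it is an upper shear.
\end{IEEEproof}

\begin{lem}\label{lem:two}
Let $Y\in SL_2(\cR)$, and let the angle of its first column have oscillation $\Theta$ on $[-1,1]$. Then $Y$ is a constant rotation times $\lfloor\Theta/\pi\rfloor+5$ shears.
\end{lem}
\begin{IEEEproof}
Put $r=\lfloor\Theta/\pi\rfloor$. After a constant rotation, the angle satisfies $|\theta(z)|<(r+1)\pi/2$. We show that for each integer $l\ge1$, one shear improves the bound $|\theta|<(l+1)\pi/2$ to $|\theta|<l\pi/2$. After $r$ such shears, Lemma~\ref{lem:five} applies.

Consider the constant shears that fix the coordinate axis of angle $(l+1)\pi/2$. Let $\phi_c$ be the action on lifted angles of the one with off-diagonal entry $c$. It fixes $\pm(l+1)\pi/2$ and $\pm(l-1)\pi/2$. If $\theta$ lies strictly between consecutive fixed angles, then $c\mapsto\phi_c(\theta)$ is monotone onto the open interval between them. Hence the set
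\[
\{c\in\mathbb R:\ |\phi_c(\theta(z))|<l\pi/2\}
\]
is $\mathbb R$ when $|\theta(z)|\le(l-1)\pi/2$, and an open half-line otherwise.

These sets are nonempty and convex, and the condition is open in $(z,c)$. A partition of unity gives a continuous choice $c(z)$ on $[-1,1]$. Any sufficiently close real polynomial is also a valid choice, and it defines the required shear.
\end{IEEEproof}

With a third coordinate, any amount of winding can be removed at once.

\begin{lem}\label{lem:seven}
For $m\ge3$, every $Y\in SL_m(\cR)$ equals $Z_1\cdots Z_7J$, where $J$ is a constant diagonal matrix and $Z_l$ is a lower shear for odd $l$ and an upper shear for even $l$.
\end{lem}
\begin{IEEEproof}
With blocks of sizes $1$ and $m-1$, consider the groups
\[
\cE_-=\left\{\begin{bmatrix}1&0\\ \ast&I\end{bmatrix}\right\},\qquad
\cE_+=\left\{\begin{bmatrix}1&\ast\\0&I\end{bmatrix}\right\}.
\]
Both are preserved under conjugation by $\diag(1,Y')$ for $Y'\in SL_{m-1}(\cR)$.

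\emph{Merging.} Let $E_l\in\cE_-$ for odd $l$ and $E_l\in\cE_+$ for even $l$. Let $Z'_l$ be shears of size $m-1$, lower for odd $l$ and upper for even $l$. Put $\Pi_0=I$ and $\Pi_l=\diag(1,Z'_1\cdots Z'_l)$. Then
\begin{equation}
E_1\cdots E_7\Pi_7=\prod_{l=1}^7(\Pi_{l-1}^{-1}E_l\Pi_{l-1})\diag(1,Z'_l),
\label{eq:merge}
\end{equation}
and the seven factors on the right are shears of the required types.

\emph{Reduction.} Let $(a,b_2,\dots,b_m)^T$ be the first column of $Y$. An element of $\cE_-$ removes all common zeros of $b_2,\dots,b_m$ from the disc, as follows. If $a\equiv0$, there are none. Otherwise choose $c_2\in\mathbb R$ with $b_2+c_2a\not\equiv0$. Then choose $c_3\in\mathbb R$ so that $b_3+c_3a\ne0$ at the finitely many zeros of $b_2+c_2a$ where $a\ne0$. Where $a=0$, the entries $b_l$ are unchanged and do not all vanish.

Next, B\'ezout's identity gives an element of $\cE_+$ that makes the top entry $1$. An element of $\cE_-$ clears the rest of the first column, and an element of $\cE_+$ clears the rest of the first row. Thus
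\begin{equation}
Y\in\cE_-\cE_+\cE_-\cE_+\diag(1,Y'),\quad Y'\in SL_{m-1}(\cR).
\label{eq:reduce}
\end{equation}
For $m>3$, the lemma follows by induction from \eqref{eq:merge} and \eqref{eq:reduce}.

\emph{The case $m=3$.} Choose a real polynomial $\theta(z)$ that differs by less than $\pi/2$ from the angle of the first column of $Y'$ on $[-1,1]$. The rotation matrix $\Rot(\theta)$ has entries in $\cR$. We have $Y'=\Rot(\theta)Y''$, with $Y''_{11}>0$ on $[-1,1]$. Let
\[
N=\diag(1,\Rot(\theta/2)),\qquad J=\diag(-1,-1,1).
\]
Since $JN^{-1}J=N$, we obtain
\begin{equation}
\diag(1,Y')=(NJN^{-1})\,\big(J\diag(1,Y'')J\big)\,J.
\label{eq:belt}
\end{equation}
The identity
\[
\left(\begin{bmatrix}1&-2\\0&1\end{bmatrix}\begin{bmatrix}1&0\\1&1\end{bmatrix}\right)^2=-I
\]
shows that $J$, and hence $NJN^{-1}$, lies in $\cE_+\cE_-\cE_+\cE_-$. With the four factors in \eqref{eq:reduce}, this gives seven alternating factors $E_1,\dots,E_7$.

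The middle factor of \eqref{eq:belt} is $\diag(1,Y''')$ with $Y'''_{11}=Y''_{11}$. By Lemma~\ref{lem:five}, $Y'''=Z'_2\cdots Z'_6$. Now apply \eqref{eq:merge} with $Z'_1=Z'_7=I$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Under Assumption 1, put $T_D=\lfloor D/m\rfloor+1$.
\begin{enumerate}
\item If $m=1$, then $T^*=T_D$.
\item If $m=2$, then
\[
\max\{T_D,\lfloor\tfrac\Theta\pi\rfloor+1\}\le T^*\le\max\{T_D,\lfloor\tfrac\Theta\pi\rfloor+5\}.
\]
\item If $m\ge3$, then $T_D\le T^*\le\max\{T_D,7\}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Theorem~\ref{thm:factor} and Lemma~\ref{lem:lower} give $mT^*>D$, and also $T^*\pi>\Theta$ when $m=2$.

For the upper bounds, apply Lemma~\ref{lem:shear} to $Y=g^{-1/m}G\in SL_m(\cR)$. If $m=1$, then $Y=1$ and no shear is needed. If $m=2$, then $Y$ has the same winding as $G$, because $g^{-1/2}>0$ on $[-1,1]$, and Lemma~\ref{lem:two} applies. If $m\ge3$, use Lemma~\ref{lem:seven}.
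\end{IEEEproof}

\subsection{Lower Bounds on the Cost}

The obstructions also limit approximate optimality. Let $\check Q_K$ be the Q-function of $K$ without a supplement, and let $Q^*=\check Q_{K^*}$. Define
\[
\beta(K)=\max_{0\ne y\in\mathbb R^m}\frac{\check Q_K(0,y)}{Q^*(0,y)}.
\]
Since $Q^{(T)}\ge\check Q_{K_T}$, any guarantee $Q^{(T)}\le\beta Q^*$ of the kind in \cite[Theorem 5]{Gao} must have $\beta\ge\beta(K_T)$.

\begin{thm}\label{thm:cost}
For every memory, all supplements and all $T\ge1$,
\begin{equation}
\beta(K_T)\ge\frac12\exp\Big(\frac{|\tr B(K_0-K^*)|}{m}-T\Big).
\label{eq:trace}
\end{equation}
Moreover, suppose that $T<D/m$, or that $m=2$ and $T<\Theta/\pi$. Then the infimum of $\beta(K_T)$ over all memories and supplements exceeds $1$.
\end{thm}
\begin{IEEEproof}
Write $Q^*(0,y)=|y|^2_{H_*}$, and let $\langle\cdot\rangle$ denote the mean over $z=\exp(\mathrm j\omega)$. Completing the square with the Riccati equation shows that a decaying trajectory from rest costs $\sum_k|u_k-K^*x_k|_{H_*}^2$. With $\Phi=G_{K^*,K_T}$, Parseval's identity gives
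\begin{equation}
\check Q_{K_T}(0,y)=\langle|\Phi y|_{H_*}^2\rangle=|y|_{H_*}^2+\langle|(\Phi-I)y|_{H_*}^2\rangle.
\label{eq:parseval}
\end{equation}
Average over an $H_*$-orthonormal basis. Hadamard's inequality and the arithmetic--geometric mean inequality give $\beta(K_T)\ge\langle|\det\Phi|^{2/m}\rangle$.

Every $\psi\in\cR$ satisfies
\begin{equation}
\langle(1\pm\cos\omega)\re\psi\rangle=\psi(0)\pm\psi'(0)/2.
\label{eq:fejer}
\end{equation}
For a step matrix $W$, the function $\psi=\tr W-m/2$ has positive real part. So \eqref{eq:fejer} gives $|\tr W'(0)|<m$. Now $G=\Phi W_T\cdots W_1$ and $G'(0)=(K_0-K^*)B$. Hence
\[
|\tr\Phi'(0)|\ge|\tr B(K_0-K^*)|-mT.
\]
Take $\psi=(2/m)\log\det\Phi$. Each weight $1\pm\cos\omega$ has mean one and lies in $[0,2]$. Jensen's inequality and \eqref{eq:fejer} therefore give
\[
\langle|\det\Phi|^{2/m}\rangle\ge\tfrac12\exp\big(\pm\tr\Phi'(0)/m\big).
\]
This proves \eqref{eq:trace}.

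Finally, suppose that $\beta(K_T)\to1$ along a sequence of designs. By \eqref{eq:parseval}, $\Phi\to I$ uniformly on compact subsets of the open disc. So the products $W_T\cdots W_1=\Phi^{-1}G$ converge to $G$ there. Lemma~\ref{lem:lower} and continuity give $\log g\in mT\overline\Omega$ on the closed disc, and so $D\le mT$. When $m=2$ they also give $\Theta\le T\pi$.
\end{IEEEproof}

\subsection{Nonlinear Plants and Nonquadratic Supplements}

\begin{thm}\label{thm:nonlinear}
Consider exact FPI as in \cite{Gao} for a plant $x_{k+1}=F(x_k,u_k)$ with the stage cost in \eqref{eq:plant}. Let the state and input sets be neighborhoods of the origin. Suppose that $\cV\ge0$ and
\begin{gather*}
F(x,u)=Ax+Bu+o(|x|+|u|),\\
\cV(x)=x^TSx+o(|x|^2),\qquad h^{(0)}(x)=K_0x+o(|x|),
\end{gather*}
where the linearization satisfies Assumption 1. Suppose also that the minima defining the policies $h^{(i)}$ are attained. Let $K_i$ be the LQ iterates for $M=0$ and $S_i=\alpha_iS$.

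Then $h^{(i)}(x)=K_ix+o(|x|)$ for every $i$. If the Q-function of $h^{(T)}$ is at most $\beta$ times the optimal Q-function of the nonlinear problem, then $\beta\ge\beta(K_T)$.
\end{thm}
\begin{IEEEproof}
Let $h(x)=Kx+o(|x|)$ with $K$ stabilizing. Near the origin, its trajectories satisfy $|x_k|\le c\rho^k|x_0|$ with $\rho<1$. For each fixed $k$, they also satisfy $x_k=(A+BK)^kx_0+o(|x_0|)$. By dominated convergence, the Q-function of $h$ equals that of $K$ in the LQ problem up to $o(|x|^2+|u|^2)$. This holds with or without the supplement.

Apply this to $h^{(i)}$. A minimizer $u=h^{(i+1)}(x)$ satisfies $u^TR_uu\le Q^{(i)}(x,0)=O(|x|^2)$, so $u=O(|x|)$. Comparing $u$ with $K_{i+1}x$ gives $|u-K_{i+1}x|_H^2=o(|x|^2)$, with $H$ as in Lemma~\ref{lem:nec}. The first claim follows by induction.

The nonlinear optimal Q-function at $(0,y)$ is at most that of the policy $K^*x$, which is $|y|_{H_*}^2+o(|y|^2)$. Letting $y\to0$ in a maximizing direction for $\beta(K_T)$ proves the second claim.
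\end{IEEEproof}

\section{Examples}

\subsection{An Integrator}

Take $x_{k+1}=x_k+u_k$, which has the form of the impedance update in \cite{Gao}, and $\check U=\varepsilon x^2+u^2$ with $0<\varepsilon<1/2$. Write policies as $u=-\kappa x$. The optimal gain solves $\kappa_*^2=\varepsilon(1-\kappa_*)$. Without a supplement,
\[
\kappa_{i+1}=\frac{\varepsilon+\kappa_i^2}{\varepsilon+2\kappa_i}=\kappa_*+\frac{(\kappa_i-\kappa_*)^2}{\varepsilon+2\kappa_i}.
\]

Suppose first that $2\kappa_*<\kappa_0<2$. Since $g(1)=\kappa_*/\kappa_0$, we have $T^*>\log_2(\kappa_0/\kappa_*)$. Plain policy iteration at least halves $\kappa_i-\kappa_*$ each time. After $T^*$ iterations it is therefore already within a factor two of $\kappa_*$.

Suppose instead that $\kappa_0=\varepsilon<\kappa_*$. The M\"obius function $G$ maps the unit disc onto the disc whose diameter joins $\kappa_*/\kappa_0$ and $(2-\kappa_*)/(2-\kappa_0)$. Both numbers exceed $1/2$, so $T^*=1$. Plain policy iteration overshoots to $\kappa_1>1/3$, and Lemma~\ref{lem:nec} at $z=1$ gives $\kappa_{i+1}>\kappa_i/2$. It needs more than $\log_2(1/(6\sqrt\varepsilon))$ further iterations to return below $2\kappa_*$.

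Thus a supplement can save arbitrarily many iterations from a cautious initial gain, but it cannot speed up the descent from an aggressive one beyond halving.

\subsection{Delay Lines}

Let $x_k=(u_{k-1},\dots,u_{k-d})$, so that $n=md$, and let $R_x$ and $R_u$ be identity matrices. Each input is charged $d+1$ times, so $K^*=0$ and $H_*=(d+1)I$.

Let $P(z)=I+\sum_{l=1}^dP_lz^l$ be real and invertible on the closed disc. The gain $K_0x_k=-\sum_lP_lu_{k-l}$ has $p_{K_0}=\det P$ and $G=P^{-1}$.

Take $P=(1-\rho z)^dI$ with $0<\rho<1$. Then \eqref{eq:trace} gives
\[
\beta(K_T)\ge\tfrac12\exp(\rho d-T)
\]
for all supplements. Since $(1-\rho z)^{-1}I$ is a step matrix, $T^*\le d$. Evaluating $g$ at $-1$ gives $T^*>d\log_2(1+\rho)$. Hence $T^*=n/m$ exactly when $\rho$ is close enough to $1$.

\subsection{Two Inputs Against Three}

\begin{thm}\label{thm:example}
For each $d\ge1$ there is a controllable two-input LQ problem of order $2d$ with the following properties.
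\begin{enumerate}
\item All poles of the initial and optimal closed loops are zero, so $D=0$.
\item $T^*\ge d$, and $\beta(K_T)\ge4^{d-T-2}$ for every memory, all supplements and all $T\ge1$.
\item Add a third input that has unit cost weight, does not act on the plant and is unused by the initial policy. Then $T^*\le7$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Use the delay lines with $m=2$ and $P=G^{-1}$, where
\[
G(z)=C(0)^{-d}C(z)^d,\qquad C(z)=\begin{bmatrix}4z&-1\\1&0\end{bmatrix}.
\]
Since $\det G=1$, the matrix $P$ is a polynomial of degree $d$, and $p_{K_0}=p_{K^*}=1$. This proves the first claim. With the extra input, $G$ becomes $\diag(G,1)$ and $D$ remains zero. The third claim then follows from Theorem~\ref{thm:main}.

The first column of $C(z)^d$ is $(U_d(2z),U_{d-1}(2z))^T$, where $U_l$ is the Chebyshev polynomial of the second kind. The two entries have $2d-1$ zeros in total. These are simple, interlace strictly, and lie in $\mathcal I=[-1/2,1/2]$. So the column crosses the two axes alternately, always in the same sense of rotation. Its angle has oscillation at least $(d-1)\pi$ on $\mathcal I$. Since $C(0)$ is a rotation, the same holds for the first column of $G$. Theorem~\ref{thm:main} gives $T^*\ge d$.

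Now write $G=\Phi Y$, where $\Phi=G_{K^*,K_T}$ and $Y$ is a product of $T$ step matrices. By Lemma~\ref{lem:lower}, the angle of the first column of $Y$ stays in $[l\pi,(l+T+1)\pi]$ for some integer $l$. Let $\varphi(z)$ be the angle of the first column of $\Phi$. Since $\det\Phi>0$ on $\mathcal I$, the angle of the first column of $G$ lies in
\[
\varphi(z)+[l\pi,(l+T+1)\pi].
\]
Hence $\varphi$ has oscillation at least $(d-T-2)\pi$ on $\mathcal I$, and $\Phi_{11}$ has at least $d-T-2$ zeros there. As $\Phi_{11}(0)=1$, Jensen's formula gives $\langle\ln|\Phi_{11}|\rangle\ge(d-T-2)\ln2$. By \eqref{eq:parseval} and $H_*=(d+1)I$,
\[
\beta(K_T)\ge\langle|\Phi_{11}|^2\rangle\ge4^{d-T-2}.
\]
\end{IEEEproof}

\begin{rem}
The third input is useful because the history records it. Intermediate policies can route signals through it, which supplies the extra coordinate used in \eqref{eq:belt}.
\end{rem}

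\section{Conclusion}

For LQ problems with exact evaluation, we have determined the fastest convergence that nonnegative quadratic supplements with finite memory can produce. The count is exact for one input, and it is known up to an absolute additive constant for any number of inputs. The gain and phase mismatch of the closed-loop poles limits every supplement. Up to that constant it is the only limit, except with two inputs, where winding gives a second one.

These results count iterations. They do not address the effect of a supplement on approximation error or on the samples needed for each evaluation. Two questions remain open: the best constants in Theorem~\ref{thm:main}, and the least iteration count when the supplements must be multiples of one memoryless function.

\end{document}
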